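# One Randomly Initialized Learner Identifies All Private Statistics in Distributed Inverse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed inverse constrained reinforcement learning (D-ICRL), learners exchange parameter estimates so that their local feature and cost expectations can stay private. This paper determines what these estimates disclose. Suppose that one learner follows the inner process honestly and draws its own initial point at random. We prove that, almost surely, any polynomially many of its own iterates determine the private statistics of all learners up to relabeling. The result holds for every admissible time-varying network, every value of the statistics and every initialization of the other learners. When the network is periodic and unknown, the same iterates also determine the network, up to merging interchangeable learners. These statements are false for quadratic objectives. The proof applies the Ax–Schanuel theorem to the soft Bellman policy.

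## 1 Introduction

Liu and Zhu [1] introduced D-ICRL, in which a group of learners recovers the rewards and constraints of cooperating experts from demonstrations that cannot be pooled. Each learner treats its local estimates of the reward feature expectation and the cost expectation as private. In the inner process, the learners run distributed gradient descent [2] and transmit only dual variables. One may hope that repeated averaging blends the contributions of distant learners beyond recovery. For quadratic objectives this is often true: with uniform weights on a complete graph, a learner's iterates depend on the other learners only through averages.

The local objectives of D-ICRL have a special form. Each is the *same* public soft value function minus a *private linear term*. This suggests a question: how much of the private terms passes through the common nonlinearity and reaches a single learner? We show that all of it does.

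**Related works.** Paper [3] treats gradients as arbitrary unknown inputs and shows that a node cannot reconstruct all of them unless every other node sends to it. Paper [4] attacks direct neighbors. The closest work is [5], which characterizes by linear algebra the nodes that can be reconstructed in gossip averaging with known weights. It extends the attack to gradient descent by modeling each gradient as a constant plus noise. Papers [6, 7] quantify leakage in information-theoretic terms. A linear attack cannot see the unobservable subspace of the weight matrix, whose dimension can be nearly the number of nodes. Our theorem shows that this subspace gives no protection in D-ICRL.

Paper [8] proves observability of nonlinear networks from one cell for *generic* vector fields, paper [9] examines the effect of symmetry in small networks, and paper [10] studies local identifiability for generic node functions. These results do not cover a prescribed nonlinearity shared by all nodes of a prescribed network. For a prescribed sigmoid, papers [11, 12] identify a neural network from its whole input–output map, and papers [13, 14] replace such a map by sufficiently many generic experiments. A learner in our setting has one run and no input.

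Our main tool is Ax's theorem [15], in the form given by Kirby [16]. It was recently applied to interpolation by attention networks [17]. The notion of matching that we use is the fibration equivalence of anonymous networks [18], and the subspaces in Lemma 3 are called doubly autoparallel in information geometry [19].

**Contribution statement.** First, we prove global identifiability of all private statistics from one node in one run. To our knowledge, this is the first such result for distributed gradient descent with no genericity assumption on the weights, the nonlinearity, the data or the other nodes' initial points. Second, we bound the number of iterates by an explicit polynomial, and the iterates may be taken at arbitrary times. Third, we describe the ambiguity that remains and show that the identification is Hölder stable. The results concern what the iterates determine; we do not give an efficient reconstruction algorithm.

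## 2 Model

This section recalls the part of [1] that we need.

**Experts.** The experts act in a Markov game with finite joint state set $\mathcal S$, finite joint action set $\mathcal A$, transition function $P$, initial distribution $P_0$ and discount factor $\gamma\in(0,1)$. We consider one call of the inner process, such as the first, so the cost weight $\omega_c$ is fixed. The reward features and the estimated cost form the vector $\phi\triangleq[\phi_r^\top,c_{\omega_c}]^\top:\mathcal S\times\mathcal A\to\mathbb R^d$.

For $\eta\in\mathbb R^d$, the constrained soft Bellman policy is
$$\pi_\eta(a|s)=\exp\Big(\eta^\top\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\eta(s')-V_\eta(s)\Big),$$
where $V_\eta$ is the unique vector that normalizes it. Define $\Psi(\eta)\triangleq\sum_sP_0(s)V_\eta(s)$, $f\triangleq\nabla\Psi$ and $H\triangleq\nabla^2\Psi$. The vector $f(\eta)$ is the discounted expectation of $\phi$ under $\pi_\eta$, so $f$ is bounded.

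**Learners.** Learner $v\in\mathcal V$ holds the private statistic $\hat\mu^{[v]}\in\mathbb R^d$, which stacks its empirical reward feature expectation and its empirical cost. Its local dual function is $\Psi(\eta)-\eta^\top\hat\mu^{[v]}$. Line 4 of Algorithm 2 in [1] is therefore
$$\eta^{[v]}(k+1)=\sum_{u\in\mathcal V}W^{[vu]}(k)\,\eta^{[u]}(k)-\alpha(k)\big(f(\eta^{[v]}(k))-\hat\mu^{[v]}\big),\qquad \alpha(k)=\frac{\bar\alpha}{k+1},\tag{1}$$
with $\bar\alpha>0$. We regard (1) as defined for all $k\ge0$.

**Communication network.** We call $u$ a neighbor of $v$ at time $k$ if $W^{[vu]}(k)>0$. The next assumption combines Assumptions 1 and 2 of [1].

**Assumption 1.** *Each $W(k)$ is doubly stochastic with positive diagonal, and its nonzero entries are at least $\epsilon>0$. The union of the graphs over any $B$ consecutive times is strongly connected.*

**Assumption 2.** *(i) $H(\eta)\succ0$ for all $\eta$. (ii) There is no orthogonal decomposition $\mathbb R^d=E\oplus E^\perp$ into nonzero subspaces along which $\Psi$ is a sum of a function on $E$ and a function on $E^\perp$.*

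**Remark 1.** *Part (i) is the strict convexity used in [1, Lemma 7]. Part (ii) loses no generality. If it fails, (1) separates into independent recursions of the same form with projected features, and our results apply to each of them. The learners can then be relabeled separately in each recursion.*

## 3 Notions and notations

The game, the step sizes, $B$, $\epsilon$ and a bound $N$ on the number of learners are fixed throughout.

**Configuration.** A configuration consists of a set $\mathcal V$ of at most $N$ learners, weights satisfying Assumption 1, and arbitrary statistics and initial points in $\mathbb R^d$. Primes denote the objects of a second configuration.

**Matching.** A matching of two configurations on a set $J$ of times is a pair of partitions $\mathcal V=\bigsqcup_c\mathcal V_c$ and $\mathcal V'=\bigsqcup_c\mathcal V'_c$ into nonempty classes with the same labels. For each $c$, all learners in $\mathcal V_c\cup\mathcal V'_c$ must

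- hold the same statistic, and
- give the same total weight to class $c'$, for every $c'$ and every time in $J$.

If all classes are singletons, a matching is an isomorphism of weighted networks on $J$ that preserves the statistics.

## 4 Problem formulation

Learner $o$ of the true configuration records its own iterates at a set $\mathcal K$ of times. It need not see the individual messages of its neighbors.

A *rival with $p$ free weights* is a configuration with a learner $o'$ such that
$$\eta'^{[o']}(k)=\eta^{[o]}(k)\qquad\text{for all }k\in\mathcal K,$$
and whose weights lie in a field generated by the true weights and $p$ further real numbers. Its statistics and initial points are unrestricted. The problem is to describe all rivals.

**Remark 2.** *The value $p=0$ covers a public network. It also covers every unknown time-varying network with rational weights, such as Metropolis weights. The value $p=BN^2$ covers every unknown $B$-periodic network with real weights.*

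Some rivals cannot be excluded, for a reason familiar from anonymous networks [18].

**Proposition 1.** *Suppose two configurations have a matching on all times, and the initial points agree within each $\mathcal V_c\cup\mathcal V'_c$. Then the iterates agree within each $\mathcal V_c\cup\mathcal V'_c$ at all times.*

## 5 Identifiability guarantee

Our main result shows that every rival has a matching with the true configuration. Define
$$K_p\triangleq NB\big(\epsilon^{-1}+9NdB+18Nd(4Nd+p)\big).$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix the true network, all true statistics, a learner $o$ and the initial points of the other learners. For Lebesgue almost every $\eta^{[o]}(0)$, the following holds for all $p\geq0$ and all $\mathcal K$ with $|\mathcal K|>K_p$.*

*Every rival with $p$ free weights has a matching with the true configuration on some $B$ consecutive times, with $o$ and $o'$ in corresponding classes. Moreover,*
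$$\frac1{|\mathcal V'|}\sum_{w\in\mathcal V'}\delta_{\hat\mu'^{[w]}}=\frac1{|\mathcal V|}\sum_{v\in\mathcal V}\delta_{\hat\mu^{[v]}}.\tag{2}$$

Three consequences are immediate.

- If $|\mathcal V'|=|\mathcal V|$, the rival's statistics are a permutation of the true ones.
- If, in addition, the true statistics are distinct, the matching is an isomorphism.
- If both networks are $B$-periodic, the matching holds on all times.

The identification also tolerates small errors in the recorded iterates.

**Corollary 1.** *In Theorem 1, let $\mathcal K$ be finite with $|\mathcal K|>K_0$, and fix a compact box of candidate statistics and initial points on the true network. There are $C_1,\theta>0$ such that every candidate in the box whose iterates at $o$ are within $\delta$ of the true ones on $\mathcal K$ satisfies*
$$\min_{g}\max_v\|\hat\mu'^{[g(v)]}-\hat\mu^{[v]}\|\le C_1\delta^\theta,$$
*where $g$ ranges over the permutations of $\mathcal V$.*

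The proof of Theorem 1 has three parts. The randomness of one initial point spreads through the network and makes the distinct true iterates algebraically independent (Lemma 4). A rival has finitely many real parameters, so it can produce accidental linear relations at only polynomially many times (Lemma 5). At every other time, equality between a true iterate and a rival iterate passes to the next time and to all neighbors (Lemma 6). Connectivity then carries the equality across the network.

## 6 Examples

### 6.1 Secure averaging

Let $W(k)=\mathbf 1\mathbf 1^\top/N$, and suppose the average in (1) is computed securely. If $f$ were affine, the average would obey a closed recursion, and learner $o$ would see the other statistics only through their sum. By Theorem 1, in D-ICRL the same averages determine the entire list of statistics after $O(N^3d^2)$ iterations.

### 6.2 The four-learner network

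The inner network in [1, Appendix C.1] alternates between the pairings $\{1,2\},\{3,4\}$ and $\{1,4\},\{2,3\}$. The only permutation that preserves both pairings and fixes learner 1 is the identity. If the statistics are distinct, learner 1 can therefore attribute each of them to its owner. This includes learner 3, which is never its neighbor.

## 7 Discussion and future work

No choice of public network, and no choice of the other learners' initial points, hides the list of private statistics from a learner that initializes at random. Protection has to come from a change to the algorithm. For example, zero-sum masks in the style of [20] can be added to the statistics without changing the minimizer, and Theorem 1 then identifies only the masked vectors.

Our analysis is limited to finite games, and it does not estimate the constants in Corollary 1. The precision and running time needed for reconstruction, and the optimal number of iterates, remain open.

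## A Appendix: notions and notations

We write $x_v(k)\triangleq\eta^{[v]}(k)$, $x(k)\triangleq(x_v(k))_{v\in\mathcal V}$, $t\triangleq x_o(0)$ and $n\triangleq Nd$.

**Soft Bellman calculus.** Let
$$L(\eta,V)(s,a)\triangleq\eta^\top\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')-V(s),$$
so that $\ln\pi_\eta=L(\eta,V_\eta)$. Let $P^\pi$ be the state transition matrix of a policy $\pi$. Since $I-\gamma P^\pi$ is invertible, $\pi_\eta$ is real analytic in $\eta$ by the implicit function theorem.

For the same reason, for each $\xi\in\mathbb R^d$ exactly one vector $A^\pi_\xi$ of the form $L(\xi,V)$ has zero mean under $\pi(\cdot|s)$ at every $s$. Differentiating the normalization shows that the derivative of $\pi_\eta$ in direction $\xi$ is the entrywise product $\pi_\eta A^{\pi_\eta}_\xi$.

If $L(\xi,V)=0$, then $A_\xi^\pi=0$, so $H\xi=0$ and $\xi=0$. Hence there is a linear map $\Lambda$ with $\Lambda L(\xi,V)=\xi$.

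**Factors.** Choose a decomposition $\mathbb R^d=E_1\oplus\dots\oplus E_r$ into nonzero subspaces, not necessarily orthogonal, such that $\Psi(\eta)=\sum_i\Psi_i(\Pi_i\eta)$ and $r$ is maximal. Here $\Pi_i$ are the associated projections. Put $E_I\triangleq\bigoplus_{i\in I}E_i$, $f_i\triangleq\nabla\Psi_i$ and $H_i\triangleq\nabla^2\Psi_i$. We use four facts.

- **(F1)** Both $\Pi_i^\top f(\eta)$ and $H(\eta)\Pi_i=\Pi_i^\top H(\eta)$ depend only on $\Pi_i\eta$.
- **(F2)** For fixed $\eta_0$, the operators $H(\eta_0)^{-1}H(\eta)$ commute with each $\Pi_i$, and they have no common invariant subspace in $E_i$ other than $0$ and $E_i$. Indeed, such a subspace and its $H(\eta_0)$-orthogonal complement in $E_i$ would be $H(\eta)$-orthogonal for all $\eta$, so $\Psi_i$ would split.
- **(F3)** If $H(\eta)E_I=E_J$, then $I=J$, and this set is empty or $\{1,\dots,r\}$. Indeed, $H(\eta)E_I=(E_{I^c})^\perp$, so $J\subseteq I$. Dimensions give $J=I$, and Assumption 2(ii) applies.
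- **(F4)** The map $f_i$ is a bijection onto a bounded open convex set $\Omega_i$ [21, Theorem 26.5]. We denote by $z_i\in E_i$ the preimage of the centroid of $\Omega_i$.

**Slots.** For a finite family $x=(x_\iota)_{\iota\in\mathcal I}$ of points of $\mathbb R^d$, let $D(x)\triangleq\operatorname{diag}(H(x_\iota))$. A *slot* is a pair $\sigma=(\iota,i)$. Its *type* is $i$ and its *value* is $x_\sigma\triangleq\Pi_ix_\iota$. For $\xi\in(\mathbb R^d)^{\mathcal I}$ we likewise write $\xi_\sigma\triangleq\Pi_i\xi_\iota$. A slot is *free* for a subspace $U$ if $\{\xi_\sigma:\xi\in U\}=E_i$.

**Hulls and derivations.** Let $F\subseteq\mathbb R$ be a field and $y$ a real vector. Define $\operatorname{hull}_F(y)$ as the common real kernel of the linear forms $\ell$ with coefficients in $F$ and $\ell(y)\in F$. This subspace is defined over $F$, and its dimension is that of the $F$-span of the entries of $y$ modulo $F$. Taking hulls commutes with linear maps defined over $F$.

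An *$F$-derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ that obeys the product rule and vanishes on $F$. The vectors $\partial y$ form a subspace of $\operatorname{hull}_F(y)$ whose dimension is the transcendence degree $\operatorname{td}(y/F)$.

**The Ax–Schanuel theorem.** For $X\subseteq\mathbb R$, the exponential algebraic closure $\operatorname{ecl}(X)$ consists of the coordinates of nonsingular real solutions of square systems of exponential polynomial equations over $X$. We use the following result [16, Theorems 1.1 and 1.2, Lemma 3.3, Remark 3.4].

*The operator $\operatorname{ecl}$ is a pregeometry. Its closed sets are fields closed under $\exp$, and the closure of a countable set is countable. If $C$ is closed and $\operatorname{edim}$ denotes dimension in this pregeometry, then every real vector $q$ satisfies*
$$\operatorname{td}(q,e^q/C)\ge\operatorname{ldim}_{\mathbb Q}(q/C)+\operatorname{edim}(q/C),\tag{3}$$
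*where $\operatorname{ldim}_{\mathbb Q}(q/C)$ is the dimension of the $\mathbb Q$-span of the entries of $q$ modulo $C$.*

**Choice of $t$.** Let $C$ be the closure of a countable set containing the game, $\bar\alpha$, the true weights and statistics, the true initial points other than $t$, and the entries of $\Lambda$, $\Pi_i$ and $z_i$. Almost every $t$ has the following two properties, and we fix such a $t$.

- **(G1)** $\operatorname{edim}(t/C)=d$.
- **(G2)** Every affine relation over $C$ among the true iterates remains valid when $t$ is replaced by any other initial point.

For (G1), the set of $t$ with $t_j\in\operatorname{ecl}(C,t_1,\dots,t_{j-1})$ is $\sigma$-compact and has countable sections in $t_j$, so it is null. For (G2), there are countably many relations, and each is an analytic condition on $t$.

**Realized directions.** Let $F\supseteq C$, let $x$ be a finite family, and put $\pi_\iota\triangleq\pi_{x_\iota}$. An $F$-derivation $\partial$ *realizes* $\xi$ if $\partial\pi_\iota=\pi_\iota A^{\pi_\iota}_{\xi_\iota}$ for all $\iota$. The realized vectors form a subspace $R_F(x)$. Note that $\partial x$ need not equal $\xi$.

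Let $\mathcal O$ be the ring of polynomials over $F$ in the policy entries and the functions $1/\det(I-\gamma P^{\pi_\iota})$. Let $X_\xi$ denote differentiation along the vector field $(\pi_\iota A^{\pi_\iota}_{\xi_\iota})_\iota$. It preserves $\mathcal O$ when $\xi$ has entries in $F$.

For $g\in\mathcal O$, the chain rule gives $(X_\xi g)(\pi)$ two meanings. It is the derivative of $x\mapsto g(\pi_x)$ in direction $\xi$, and it equals $\partial(g(\pi))$ whenever $\partial$ realizes $\xi$. The entries of $f$, and hence those of $H$, are given by elements of $\mathcal O$. In particular,
$$\partial f(x_\iota)=H(x_\iota)\xi_\iota\qquad\text{if }\partial\text{ realizes }\xi.\tag{4}$$

## B Appendix: proof

Subsection B.1 collects three general lemmas. Subsection B.2 studies the true iterates, subsections B.3 and B.4 compare them with a rival, and subsections B.5 and B.6 prove the results of the main text.

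### B.1 Preliminary results

**Lemma 1.** *Suppose $F\supseteq C$ has finite transcendence degree over $C$ and the entries of $x$ lie in $F(\pi)$. Then $R_F(x)\cap\operatorname{hull}_C(x)$ has codimension at most $\Delta\triangleq\operatorname{td}(F/C)-\operatorname{edim}(x/C)$ in $\operatorname{hull}_C(x)$.*

*Proof.* Let $q\triangleq\ln\pi$, so that $x=\Lambda q$ blockwise. Let $G$ be the common kernel of the rational forms $\ell$ with $\ell(q)\in C$, and let $Q\triangleq\operatorname{hull}_C(q)$. Then $Q\subseteq G$, $\Lambda Q=\operatorname{hull}_C(x)$, and every block of a vector in $Q$ lies in the image of $L$.

By (3), the pairs $(\partial q,\partial\pi/\pi)$ arising from $F$-derivations form a space of dimension
$$\operatorname{td}(q,\pi/F)\ge\dim G-\Delta.$$
Each pair has $\partial q\in Q$. It also has $\partial\pi/\pi\in G$, because an integer form with $\ell(q)\in C$ gives a monomial $e^{\ell(q)}\in C$ in the entries of $\pi$. Hence the pairs with $\partial\pi/\pi\in Q$ form a space of dimension at least $\dim Q-\Delta$.

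For such a pair, put $\xi\triangleq\Lambda(\partial\pi/\pi)\in\operatorname{hull}_C(x)$. Each block of $\partial\pi/\pi$ has the form $L(\xi_\iota,V)$, and it has zero mean because $\sum_a\partial\pi_\iota(a|s)=0$. Thus $\partial$ realizes $\xi$.

If $\xi=0$, then $\partial\pi=0$, so $\partial x=0$ and $\partial q\in Q\cap\ker\Lambda$. The vectors $\xi$ therefore form a space of dimension at least
$$\dim Q-\Delta-\dim(Q\cap\ker\Lambda)=\dim\operatorname{hull}_C(x)-\Delta.\qquad\square$$

**Lemma 2.** *Let $Z,U,T$ be subspaces defined over $F\supseteq C$, with $Z\subseteq R_F(x)$ and $D(x)U=T$. Then $D(x+\xi)U=T$ for all $\xi\in Z$.*

*Proof.* Suppose $g\in\mathcal O$ vanishes at $\pi$, and let $\xi\in Z$ have entries in $F$. Then $X_\xi g\in\mathcal O$ and $(X_\xi g)(\pi)=\partial0=0$. By iteration, all derivatives at $0$ of the analytic function $\xi\mapsto g(\pi_{x+\xi})$ on $Z$ vanish, so this function is zero.

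The inclusion $DU\subseteq T$ is expressed by the vanishing of elements of $\mathcal O$, so it holds throughout $x+Z$. Equality follows from dimensions. □

**Lemma 3.** *Suppose $D(x+\xi)U=D(x)U$ for all $\xi\in U$. For each free slot $\sigma=(\iota,i)$ there is a subspace $U_\sigma\subseteq U$ for which $\sigma$ is free and the following holds.*

*Let $U_\sigma$ be nonzero on a slot $\tau=(\kappa,j)$, where either $\tau$ is free for $U$ or $j=i$. Then there is a linear isomorphism $M:E_i\to E_j$ with*
$$\xi_\tau=M\xi_\sigma\quad\text{for all }\xi\in U,\qquad x_\tau-z_j=M(x_\sigma-z_i).$$
*If $j=i$, then $M$ is similar to an orthogonal map.*

In this situation we call $\tau$ a *copy* of $\sigma$.

*Proof.* For $\xi\in U$, the operator $\Theta(\xi)\triangleq D(x)^{-1}D(x+\xi)$ preserves $U$ and acts separately on each slot. It is self-adjoint for the inner product $D(x)$. Thus $U$ and the slots are semisimple modules over the algebra that these operators generate. Free slots are simple by (F2).

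Let $U_\sigma$ be the sum of the submodules of $U$ isomorphic to slot $\sigma$. The projection to $\sigma$ kills the other isotypic components, so it maps $U_\sigma$ onto $E_i$.

If $U_\sigma$ is nonzero on $\tau$, then $\tau$ contains a submodule isomorphic to $\sigma$. Since $\tau$ is simple or has the same dimension as $\sigma$, the two slots are isomorphic.

Let $\xi\in U$ have $\xi_\sigma=0$. For every real $h$, the operator $\Theta(h\xi)$ is the identity on $\sigma$, and hence on $\tau$. Therefore $f_j(x_\tau+h\xi_\tau)$ is affine in $h$ with slope $H_j(x_\tau)\xi_\tau$. Boundedness forces $\xi_\tau=0$. The same argument applies with the slots exchanged, so $\xi_\tau=M\xi_\sigma$ on $U$ for an isomorphism $M$.

Because $D(x+\xi)U$ is constant, the map $M'\triangleq H_j(x_\tau+M\zeta)\,M\,H_i(x_\sigma+\zeta)^{-1}$ does not depend on $\zeta\in E_i$. Integration gives
$$f_j(x_\tau+M\zeta)-f_j(x_\tau)=M'\big(f_i(x_\sigma+\zeta)-f_i(x_\sigma)\big).$$
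So an affine map with linear part $M'$ carries $\Omega_i$ onto $\Omega_j$. It carries centroid to centroid, and the choice $\zeta=z_i-x_\sigma$ gives $x_\tau+M(z_i-x_\sigma)=z_j$.

If $j=i$, then $M'$ preserves the covariance of the uniform distribution on $\Omega_i$, and $M=H_i(z_i)^{-1}M'H_i(z_i)$. Hence $M$ is similar to an orthogonal map. □

### B.2 Independence of the true iterates

Call a time $k$ *regular* if the following two conditions hold.

- Equality of true iterates induces the same partition of $\mathcal V$ at times $k$ and $k+1$.
- After one representative is chosen in each class, the entries of the representatives' iterates at times $k$ and $k+1$ are algebraically independent over $C(x(0),\dots,x(k-1))$.

**Lemma 4.** *At most $\epsilon^{-1}+9nB$ times are not regular.*

*Proof.* Take $F\triangleq C(t)$ and $Z_k\triangleq\operatorname{hull}_C(x(0),\dots,x(k))$. By (1), Lemma 1 applies to this family, and (G1) gives $\Delta=0$. So every vector of $Z_k$ is realized.

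**Step (i): monotonicity.** Let $U_k$ consist of the time-$k$ components of those vectors in $Z_k$ that vanish before time $k$. If $\partial$ realizes such a vector $\xi$, then (1) and (4) give
$$\partial x(j)=0\quad(j\le k),\qquad \partial x(k+1)=-\alpha(k)D(x(k))\,\xi(k).\tag{5}$$
Hence $D(x(k))U_k\subseteq U_{k+1}$.

Let $\mathcal F_k$ be the set of learners on whose coordinates $U_k$ projects surjectively. Both $\dim U_k$ and $\mathcal F_k$ are nondecreasing, and $o\in\mathcal F_0$.

Put $k_0\triangleq\lceil\epsilon^{-1}\rceil+NB$. Call $k\ge k_0$ *stable* if $\dim U_{k-1}=\dim U_{k+2}$. At most $3n$ times $k\ge k_0$ are unstable. In steps (ii)–(iv) we fix a stable $k$ and call $\{k-1,k,k+1\}$ the window.

**Step (ii): invariance.** Let $U$ consist of the vectors of $Z_{k+1}$ that vanish before time $k-1$. Let $U^+$ consist of the vectors of $Z_{k+2}$ that vanish before time $k$. Both spaces have dimension $3\dim U_k$.

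If $\partial$ realizes $\xi\in U$, then $\partial x\in U^+$, and (1) gives
$$D(x(j))\xi(j)=\big(W(j)\,\partial x(j)-\partial x(j+1)\big)/\alpha(j)$$
for $j$ in the window. So $D(x)U$ lies in the image $T$ of $U^+$ under a linear map defined over $C$. Dimensions give $D(x)U=T$, and Lemma 2 gives
$$D(x+\xi)U=T\qquad\text{for all }\xi\in Z_{k+1}.\tag{6}$$

**Step (iii): description of $U$.** For $\iota=(v,j)$, let $\Phi_\iota$ be the $(v,o)$ entry of $W(j-1)\cdots W(0)$. By Assumption 1 it is positive for $j$ in the window. Since $f$ is bounded, $x_\iota=\Phi_\iota t+O(1)$ as a function of $t$. Thus (G2) implies
$$(\Phi_\iota\zeta)_\iota\in Z_{k+1}\qquad\text{for all }\zeta\in\mathbb R^d.\tag{7}$$

By (6) and (7), the projection of $U$ to an index $\iota$ in the window is invariant under $H(x_\iota)^{-1}H(\eta)$ for all $\eta$. By (F2), each slot is either free or *dead*, meaning that $U$ vanishes on it.

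Suppose a free slot $(\kappa,j)$ is a copy of a free slot $(\iota,i)$. The map $M$ of Lemma 3 is defined over $C$, because $U$ is. The relation between the two values is therefore an affine relation over $C$, and (7) gives $\Phi_\kappa\Pi_j\zeta=\Phi_\iota M\Pi_i\zeta$ for all $\zeta$. Hence $j=i$ and $M$ is a positive scalar. As $M$ is similar to an orthogonal map, $M=I$, and the two values agree.

Call slots in the window *twins* if they have the same type and value. Vectors of $Z_{k+1}$ agree on twins. The subspaces $U_\sigma$ now show that
$$U=\{\xi:\ \xi\text{ vanishes before the window and on dead slots, and agrees on twins}\}.\tag{8}$$

Call a slot *fresh* if it is free and has no twin at an earlier time of the window. For $j$ in the window, $U_j$ consists of the vectors that vanish on non-fresh slots and agree on twins.

Stability gives $D(x(j))U_j=U_{j+1}$ for $j=k-1,k$. Applying (F3) to $\{\xi_v:\xi\in U_j\}$ shows that a learner is fresh in all of its slots in the window or in none. The fresh learners thus form the set $\mathcal F_{k-1}=\mathcal F_k=\mathcal F_{k+1}$. Applying (F3) to $\{\xi_v:\xi\in U_j,\ \xi_u=0\}$ shows that two fresh learners have the same value in all corresponding slots of the window or in none.

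**Step (iv): a learner with a fresh neighbor at time $k$ is fresh.** Suppose $v$ is not fresh and has a fresh neighbor $u$. Let $\mathcal C$ be the set of learners whose iterates equal those of $u$ in the window, and put $\beta\triangleq\sum_{u'\in\mathcal C}W^{[vu']}(k)$. Since $v\notin\mathcal C$, we have $\epsilon\le\beta<1$.

Given $\zeta\in\mathbb R^d$, let $\xi$ equal $\Pi_i\zeta$ on every type-$i$ slot in the window with value $\Pi_ix_u(k-1)$, and zero elsewhere. By (8), $\xi\in U$. Let $\partial$ realize $\xi$, and put $\zeta'\triangleq-\alpha(k-1)H(x_u(k-1))\zeta$. Then $\partial x$ vanishes before time $k$. At time $k$ it equals $\zeta'$ on $\mathcal C$ and zero elsewhere.

We have $\xi_{(v,k)}=Q\zeta$, where $Q$ is the sum of the $\Pi_i$ for which $\Pi_ix_v(k)=\Pi_ix_u(k-1)$. By (1), (4) and (F1),
$$\partial x_v(k+1)=\Big(\beta I+\frac{k}{k+1}Q^\top\Big)\zeta'.$$

On the other hand, the restriction of $\partial x$ to times up to $k+1$ lies in $U$. Each slot of $(v,k+1)$ is dead or has an earlier twin. By (8), $\partial x_v(k+1)=Q'\zeta'$, where $Q'$ is a sum of some of the $\Pi_i$ and does not depend on $\zeta$.

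Hence $\beta I+\frac k{k+1}Q^\top$ is idempotent. Its eigenvalues lie in $\{\beta,\beta+\frac k{k+1}\}$, and $0<\beta<1<\beta+\frac k{k+1}$ because $k\ge\epsilon^{-1}$. This is a contradiction.

**Step (v): conclusion.** Put $k_1\triangleq k_0+(3n+1)B$. Some $B$ consecutive times in $[k_0,k_1)$ are stable. During them the set of fresh learners is constant and nonempty, and no learner outside it has a neighbor inside it. By Assumption 1 it is $\mathcal V$. So $\mathcal F_k=\mathcal V$ for all $k\ge k_1$.

Let $k\ge k_1$ be stable and $j\in\{k,k+1\}$. By step (iii), the two partitions agree, and $U_j$ projects surjectively onto the coordinates of the representatives. By (5), every vector of $U_j=D(x(j-1))U_{j-1}$ equals $\partial x(j)$ for a derivation that vanishes on $C$ and on all earlier iterates. This is the required algebraic independence, so $k$ is regular.

At most $k_1+3n\le\epsilon^{-1}+9nB$ times remain. □

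### B.3 Rigid times

Fix a rival. From now on, $F$ is generated over $C$ by $t$, the rival's statistics and initial points, and its $p$ free weights. Thus
$$\operatorname{td}(F/C)\le m\triangleq3n+p.$$

The *slice* at $k$ is the family $y$ of all true and rival iterates at times $k$ and $k+1$. A regular time is *rigid* if there is a subspace $U$ such that:

- (a) $U\subseteq\operatorname{hull}_F(y)$;
- (b) $U$ projects surjectively onto the coordinates of the true representatives at the two times, taken jointly;
- (c) $D(y+\xi)U=D(y)U$ for all $\xi\in U$.

By (a), condition (b) does not depend on the choice of representatives.

**Lemma 5.** *At most $18n(4n+p)$ regular times are not rigid.*

*Proof.* Put $c\triangleq2m+2n$ and $m_1\triangleq m+4nc$. Then $2m_1\le18n(4n+p)$. Suppose more than $2m_1$ regular times are not rigid.

**Step (i): choice of slices.** The true representatives of all regular slices of one parity are jointly algebraically independent over $C$. Over a field of transcendence degree at most $m_1$ over $C$, at most $m_1$ of these slices can therefore have dependent representatives.

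A slice has at most $4n$ entries. We can thus choose non-rigid regular times $j_0,\dots,j_c$ successively, so that the representatives of slice $j_l$ are algebraically independent over the field $F_l$ generated by $F$ and the slices $j_0,\dots,j_{l-1}$. These slices are disjoint.

**Step (ii): a dimension count.** Let $x$ be the family of all true and rival iterates up to a time that includes the chosen slices. Put
$$Z\triangleq\operatorname{hull}_F(x),\qquad T\triangleq\operatorname{hull}_F\big((f(x_\iota))_\iota\big),\qquad R\triangleq R_F(x)\cap Z.$$
Since $Z\subseteq\operatorname{hull}_C(x)$, Lemma 1 shows that $R$ has codimension at most $m$ in $Z$.

By (1), each $f(x_\iota)$ before the last time is an affine function of $x$ over $F$. Hence $\dim T\le\dim Z+2n$. By (4), $R\subseteq D(x)^{-1}T$, and the codimension is at most $m+2n$.

For a subspace $Y$, let $Y^l$ be the projection to slice $j_l$ of those vectors of $Y$ that vanish on the slices $j_0,\dots,j_{l-1}$. The sum $\sum_l\dim Y^l$ is the dimension of the projection of $Y$ to all chosen slices. Thus $Y\subseteq\tilde Y$ implies
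$$Y^l\subseteq\tilde Y^l,\qquad \sum_l(\dim\tilde Y^l-\dim Y^l)\le\dim\tilde Y-\dim Y.$$
The two codimensions of $R$ add up to at most $c$, and there are $c+1$ slices. So some $l$ satisfies
$$U\triangleq R^l=Z^l=D(y)^{-1}T^l,$$
where $y$ is slice $j_l$.

**Step (iii): verification.** Property (a) is immediate. Property (c) follows from Lemma 2, since $Z^l$ and $T^l$ are defined over $F$ and $R^l\subseteq R_F(y)$.

If (b) failed, some nonzero form over $F$ in the representatives' coordinates would vanish on $Z^l$. It would be the sum of a form over $F$ that vanishes on $Z$ and a form over $F$ in the previously chosen slices. Its value at $x$ would then lie in $F_l$, contrary to step (i).

So $j_l$ is rigid, which contradicts its choice. □

### B.4 Propagation of equality

**Lemma 6.** *Let $k$ be rigid and $x'_w(k)=x_v(k)$. Then $x'_w(k+1)=x_v(k+1)$, $\hat\mu'^{[w]}=\hat\mu^{[v]}$, and*
$$\sum_{u\in\mathcal V'}W'^{[wu]}(k)\,\delta_{x'_u(k)}=\sum_{u\in\mathcal V}W^{[vu]}(k)\,\delta_{x_u(k)}.\tag{9}$$

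*Proof.* Choose true representatives that include $v$, and add up the weights within each class. At time $k$ the representatives obey (1) with a row stochastic matrix $\bar W$ that has positive diagonal.

Below, $\iota$ ranges over the representatives' indices in the slice and $\kappa$ over the rival's indices. Give an index the sign $e=+1$ at time $k+1$ and $e=-1$ at time $k$.

Call a rival learner a *mosaic* if each of its slots at time $k$ has the value of a true slot of the same type at time $k$. Steps (i) and (ii) show that the iterate of any mosaic equals a single true iterate.

**Step (i): a linear relation.** Let $w$ be a mosaic, with $\Pi_ix'_w(k)=\Pi_ix_{v_i}(k)$ for representatives $v_i$. Put $Q_u\triangleq\sum_{i:v_i=u}\Pi_i$. By (F1),
$$f(x'_w(k))=\sum_uQ_u^\top f(x_u(k)).$$
Eliminating $f$ by (1) gives an affine relation over $F$ within the slice. By (a),
$$\sum_\kappa e_\kappa b_\kappa\,\xi_\kappa=\sum_\iota e_\iota G_\iota\,\xi_\iota\qquad\text{for all }\xi\in U.\tag{10}$$
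Here $b_{(w,k+1)}=1$, $b_{(u,k)}=W'^{[wu]}(k)$, and all other $b_\kappa$ are zero. The matrices are $G_{(u,k+1)}=Q_u^\top$ and $G_{(u,k)}=\sum_{u'}\bar W^{[u'u]}Q_{u'}^\top$. Consequently
$$b_\kappa\ge0,\qquad\sum_\kappa b_\kappa=2,\qquad\sum_\iota G_\iota=2I.$$

**Step (ii): comparison of traces.** By (b) and Lemma 3, $U_{(\iota,i)}$ vanishes on every other slot of a representative. For the same reason, a rival slot $(\kappa,i)$ is a copy of at most one slot $(\iota,i)$. When it is one, write $\iota=\iota(\kappa,i)$ and denote the map of Lemma 3 by $M_{\kappa,i}$.

Restrict (10) to $U_{(\iota,i)}$, apply $e_\iota\Pi_i$, and sum the resulting operator identities on $E_i$ over $\iota$. This gives
$$\sum_{\kappa:\ (\kappa,i)\text{ is a copy}}b_\kappa\,e_\kappa e_{\iota(\kappa,i)}M_{\kappa,i}=2I\qquad\text{on }E_i.$$
A map similar to an orthogonal map has trace at most $\dim E_i$, with equality only for the identity. Hence, whenever $b_\kappa>0$, the slot $(\kappa,i)$ is a copy and
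$$M_{\kappa,i}=e_\kappa e_{\iota(\kappa,i)}I.\tag{11}$$

Let $m_{\iota,i}$ be the sum of the $b_\kappa$ with $\iota(\kappa,i)=\iota$. Substituting (11) into (10) and using (b) gives $G_\iota=\sum_im_{\iota,i}\Pi_i$.

In particular, $Q_u^\top$ commutes with $Q_u$. A normal idempotent is an orthogonal projection, so Assumption 2(ii) gives $Q_u\in\{0,I\}$. Thus all the $v_i$ coincide, as claimed.

**Step (iii): identification of the copies.** Return to the pair $v,w$ of the lemma, and take $v_i=v$ for all $i$. Then $m_{(v,k+1),i}=1$, $m_{(u,k),i}=\bar W^{[vu]}$, and all other $m_{\iota,i}$ vanish.

The index $\kappa=(w,k+1)$ has $b_\kappa=1$. So $\iota=\iota(\kappa,i)$ has $m_{\iota,i}=1$, and no other index contributes to this sum. If $\iota$ were at time $k$, it would be $(v,k)$, because $\bar W^{[vv]}>0$. But $(w,k)$ has positive weight and contributes to $m_{(v,k),i}$, since $x'_w(k)=x_v(k)$. Hence $\iota=(v,k+1)$.

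By (11) and Lemma 3, the two slots have the same value. This holds for every $i$, so $x'_w(k+1)=x_v(k+1)$.

The other indices with $b_\kappa>0$ are the neighbors of $w$ at time $k$. Their slots must be copies of slots at time $k$, with $M=I$. Every neighbor is therefore a mosaic, and by step (ii) its iterate equals that of a representative. The identities $m_{(u,k),i}=\bar W^{[vu]}$ now give (9).

Finally, subtracting the two instances of (1) gives $\hat\mu'^{[w]}=\hat\mu^{[v]}$. □

### B.5 Proof of Theorem 1

By Lemmas 4 and 5, at most $K_p/(NB)$ times are not rigid. Each lies in at most $NB$ intervals of the form $[k,k+NB)$. Since $|\mathcal K|>K_p$, some $k\in\mathcal K$ begins such an interval consisting of rigid times.

Call a learner *paired* at time $j$ if its iterate equals an iterate of the other configuration at time $j$. Both $o$ and $o'$ are paired at time $k$. By Lemma 6, throughout the interval a paired learner stays paired and all of its neighbors are paired.

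By Assumption 1, each configuration gains a paired learner in every $B$ steps until all of its learners are paired. Hence all learners are paired on the set $J$ of the last $B$ times of the interval.

Partition both configurations by the value of the iterate. Regularity and Lemma 6 show that the partitions are constant on $J$ and form a matching, with $o$ and $o'$ in corresponding classes.

Let $\bar W(j)$ be the common matrix of total weights between classes. Because $W(j)$ and $W'(j)$ are doubly stochastic, both $(|\mathcal V_c|/|\mathcal V|)_c$ and $(|\mathcal V'_c|/|\mathcal V'|)_c$ are stationary distributions of every $\bar W(j)$ with $j\in J$. The average of these matrices is irreducible by Assumption 1, so the two distributions agree. This proves (2). □

### B.6 Proofs of Proposition 1 and Corollary 1

For Proposition 1, suppose the iterates agree within classes at time $k$. The right-hand side of (1) then depends only on the class of the learner, and induction applies.

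For Corollary 1, let $h_1$ be the sum of the squared errors of the iterates at $o$ on $\mathcal K$, and let $h_2$ be the left-hand side of the claimed bound. The function $h_1$ is real analytic in the candidate, and $h_2$ is continuous and semialgebraic. By Theorem 1 with $p=0$, $h_2$ vanishes wherever $h_1$ does.

The Łojasiewicz inequality [22, Theorem 6.4] states that continuous subanalytic functions on a compact subanalytic set with this property satisfy $|h_2|\le c\,|h_1|^{\rho}$ for some $c,\rho>0$. The claim follows from $h_1\le|\mathcal K|\delta^2$. □
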